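# Limits to finite-dimensional solutions of lifetime consumption-portfolio problems under smooth generalized recursive preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

Schroder and Skiadas (2003) reduced optimal consumption and trading under homothetic generalized recursive utility to a single backward stochastic differential equation (BSDE) that does not involve wealth. We ask whether other preferences become solvable if any finite number of such equations is allowed. For smooth, concave, state-independent and risk-averse utilities with interior optima under certainty, the answer is negative. If such a utility is not homothetic, then for every $n$ there is a market, with a bounded short rate and no risky assets, in which optimal consumption at $n$ wealth levels has a joint density throughout some time interval. The consumption rule is then not a locally Lipschitz function of fewer than $n$ wealth-independent variables. If the aggregator is analytic in consumption, one market with an arbitrarily narrow range of short rates rules out every finite dimension. A risk-neutral example, solved by two BSDEs when wealth is large, shows that the one exception in the local form of the theorem does occur.

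## 1. Introduction

We study how much information about investment opportunities an agent needs in order to choose optimally at every level of wealth. For the generalized recursive utility of Lazrak and Quenez (2003), Schroder and Skiadas (2003) express optimality as a coupled forward–backward system. Under homotheticity they show that the system uncouples, for any convex constraint on portfolio proportions. One BSDE is solved without reference to wealth, and its solution determines the value function and the optimal strategy.

Homotheticity excludes luxury bequests and wealth-dependent relative risk aversion, so one would like to go further. A natural attempt is to let the value function depend on several stochastic coefficients, each with its own BSDE. In complete markets this works for some non-homothetic utilities (Remark 11).

We show that it cannot work in the generality of the Schroder–Skiadas theorem. For a smooth, concave, state-independent aggregator, we measure utility by the wealth needed to attain it under certainty. At any date and wealth range with interior deterministic optima, at least one of three things happens:

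1. The aggregator is homothetic in these units.
2. The agent is risk neutral in these units, with an affine conjugate aggregator.
3. Value functions and consumption rules have unbounded dimension across markets, even if only the money market is traded.

In the third case no functional form helps, even one tailored to the market. With analyticity in consumption, the obstruction appears in a single market whose short rate is as close to constant as desired. The result concerns exact solutions, and it does not cover the kinked aggregators that model first-order risk aversion.

Reductions to one BSDE have been established for many homothetic or translation-invariant specifications; see Hu et al. (2005), Schroder and Skiadas (2005), Xing (2017), and the survey by Skiadas (2008). For general expected utility, Mania and Tevzadze (2010) obtain a backward stochastic PDE, and Horst et al. (2014) obtain a coupled system. The latter authors attribute the limited reach of the single-BSDE method to its reliance on separation of variables. Existing necessity results prescribe a shape for the optimal rule and deduce HARA utility within the additive class. The shape is linearity in Merton (1971), and concavity in Toda (2021, 2026). We prescribe neither a shape nor a dimension. To our knowledge, the result is new even for time-additive utility.

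The method adapts the maximal-rank argument of geometric control theory (Sussmann, 1973; Krener, 1974). Related ideas are used to study finite-dimensional filters (Hazewinkel et al., 1983) and term-structure models (Björk and Svensson, 2001; Filipović and Teichmann, 2003), where affine invariant manifolds also arise. One step resembles the dimension bound for invariant subspaces of nonlinear operators in Galaktionov and Svirshchevskii (2007). The mechanism here is a conflict between risk and consumption. Non-marketed risk forces a largest family of value functions, if it has two or more dimensions, to be flat in suitable units. Optimal consumption then bends the family, except in the homothetic and risk-neutral cases.

Section 2 sets up the problem, and Section 3 gives the main result and examples. Sections 4 and 5 contain the proof, with three technical arguments left to the appendix.

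## 2. Optimality and money-metric utility

This section defines the agent's problem and the units in which homotheticity will be tested.

### 2.1. Market and utility

Information is the augmented filtration $\{\mathscr F_t\}$ of a $d$-dimensional Brownian motion $B$ on $[0,T]$, where $d\ge1$. Processes are progressively measurable. A prime denotes transposition, subscripts on functions denote partial derivatives, and smooth means $C^\infty$.

A *market* is a bounded short-rate process $r$. No risky asset is held, which is the constraint $K=\{0\}$ in Schroder and Skiadas (2003). Preferences are given by an open interval $\mathbb U$, an aggregator $F:[0,T]\times(0,\infty)\times\mathbb U\times\mathbb R^d\to\mathbb R$, and a bequest function $u:(0,\infty)\to\mathbb U$.

**Condition 1** (Standing assumption). $F$ and $u$ are smooth, $F(t,\cdot)$ and $u$ are concave, $u_w>0$, $F_{cc}<0$, and $F_c(t,\cdot,U,\Sigma)$ has range $(0,\infty)$.

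In the *problem $(t,w)$*, the agent maximizes $U_t$ over all processes $(c,W,U,\Sigma)$ on $[t,T]$ with $c,W>0$ and $E\sup_sU_s^2<\infty$ that satisfy

$$dW_s=(r_sW_s-c_s)\,ds,\qquad W_t=w,\tag{1}$$

$$dU_s=-F(s,c_s,U_s,\Sigma_s)\,ds+\Sigma_s'\,dB_s,\qquad U_T=u(W_T).\tag{2}$$

This formulation requires no general existence or uniqueness result for (2).

The *conjugate aggregator* is the smooth function

$$H(t,\lambda,U,\Sigma)=\max_{c>0}\,\{F(t,c,U,\Sigma)-\lambda c\},\qquad\lambda>0.$$

The maximizer is $c=-H_\lambda$, at which $(H_U,H_\Sigma)=(F_U,F_\Sigma)$. Moreover, $H_\lambda<0<H_{\lambda\lambda}$.

### 2.2. First-order conditions

A *bounded solution from $(t,w)$* consists of right-continuous processes $(W,U,\lambda,\Sigma,\Lambda)$, valued in a compact subset of $(0,\infty)\times\mathbb U\times(0,\infty)\times\mathbb R^{2d}$, that satisfy (1), (2) and

$$\begin{aligned}c_s&=-H_\lambda(s,\lambda_s,U_s,\Sigma_s),\\ d\lambda_s&=-\big((r_s+F_U)\lambda_s+F_\Sigma'\Lambda_s\big)ds+\Lambda_s'\,dB_s,\qquad\lambda_T=u_w(W_T).\end{aligned}\tag{3}$$

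Here $w$ may be $\mathscr F_t$-measurable. These equations specialize Condition 14 of Schroder and Skiadas (2003), and the optimality claim below is a version of their Theorem 15(a).

**Lemma 2.** *A bounded solution is optimal, and its consumption process is the only optimal one, up to null sets.*

When a bounded solution exists, we define the *value function* and the *consumption rule* by

$$J^r(t,w)=U_t,\qquad C^r(t,w)=c_t.$$

These definitions and Lemma 2 apply equally with all processes restricted to an event in $\mathscr F_t$.

### 2.3. Money-metric utility

Fix a constant reference rate $r^0$. We call $(t,w)$ *interior* if, for $r=r^0$, there is a deterministic bounded solution from $(t,w)$. We then write $\chi(t,w)=J^{r^0}(t,w)$. Every pair $(T,w)$ is interior, with $\chi(T,\cdot)=u$.

**Lemma 3.** *The interior pairs form a relatively open set. On this set the deterministic solution depends smoothly on $(t,w)$, its initial multiplier is $\lambda_t=\chi_w$, and*

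$$\partial_t\chi+r^0w\chi_w+H(t,\chi_w,\chi,0)=0.$$

*Moreover, $\chi_{ww}\le0$, with strict inequality if $u_{ww}<0$ everywhere.*

For utility levels in the range of $\chi$, the equation $U_t=\chi(t,\hat U_t)$ defines the ordinally equivalent *money-metric utility* $\hat U$. Its terminal value is $W_T$. By Itô's lemma, its aggregator is

$$\hat F(t,c,w,\Sigma)=\frac{F(t,c,\chi,\chi_w\Sigma)+\partial_t\chi+\frac12\chi_{ww}|\Sigma|^2}{\chi_w}.\tag{4}$$

We need the same change of units for other value functions. Let $I\subset(0,\infty)$ be a compact interval with nonempty interior. A *position* is a pair $(t,f)$, where $t\in(0,T]$ and $f\in C^2(I)$ is valued in $\mathbb U$, with $f_w>0$. Positions carry the topology of $\mathbb R\times C^2(I)$. For $k>0$, $w\in I$ and $\Sigma\in\mathbb R^d$, let

$$\hat H^{t,f}(k,w,\Sigma)=\frac{H(t,kf_w,f,f_w\Sigma)-H(t,f_w,f,0)+\frac12f_{ww}|\Sigma|^2}{f_w}.\tag{5}$$

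**Definition 4.** The position $(t,f)$ is *homogeneous* if $\hat H^{t,f}(k,w,w\sigma)/w$ is independent of $w\in I$ for every $(k,\sigma)$. It is *affine* if $\hat H^{t,f}(k,\cdot,\cdot)$ is an affine function for every $k$.

Both properties define closed sets of positions, since both survive pointwise limits of (5).

For $f=\chi(t,\cdot)$, Lemma 3 gives $\hat F=\min_k(\hat H^{t,f}+kc)-r^0w$. Homogeneity therefore means that, for $w\in I$,

$$\hat F(t,c,w,\Sigma)=w\,G(t,c/w,\Sigma/w)\tag{6}$$

for some $G$. This is the homothetic form of Schroder and Skiadas (2003, Condition 18).

In the affine case, the coefficient of $\Sigma$ cannot depend on $k$, because $\partial_k\hat H<0$ for all $\Sigma$. Hence $\hat F(t,c,w,\Sigma)=\hat F(t,c,w,0)-q'\Sigma$ for some vector $q$. This is risk neutrality in money-metric units, up to a change of beliefs.

## 3. The lower bound

We now state the main result, apply it to familiar utilities, and examine its assumptions.

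### 3.1. Main result

**Theorem 5.** *Suppose that $t_*\in(0,T]$, that $(t_*,w)$ is interior for all $w\in I$, and that the position $(t_*,\chi(t_*,\cdot))$ is neither homogeneous nor affine.*

(a) *For every $n$ there exist a market $r$, a nonempty open interval $\Delta_n\subset(0,T)$, and points $w_1,\dots,w_n,\tilde w_1,\dots,\tilde w_n\in I$ with the following property. For every $t\in\Delta_n$, there is a bounded solution from $(t,w)$ for all $w\in I$, and each of the random vectors*

$$\big(J^r(t,w_1),\dots,J^r(t,w_n)\big),\qquad\big(C^r(t,\tilde w_1),\dots,C^r(t,\tilde w_n)\big)$$

*has a Lebesgue density on $\mathbb R^n$.*

(b) *Suppose also that $F$ is real-analytic in $c$, and let $\delta>0$. There is a single market with $|r-r^0|\le\delta$ in which, for every $n$, the conclusion of* (a) *holds conditionally on an event of positive probability that is known before $\Delta_n$.*

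We say that a market has an *$n$-dimensional reduction* if, for almost every $t$,

$$C^r(t,w)=\Phi(t,w,Y_t)\tag{7}$$

for every $w$, almost surely wherever the left side is defined, or if the same is true of $J^r$. Here $Y_t$ is any random vector in an open subset of $\mathbb R^n$ that does not depend on $w$, and $\Phi$ is deterministic and locally Lipschitz in its last argument. Both may depend on the market. For example, $Y$ could list the market coefficients together with the values and volatilities of any finite system of BSDEs not involving wealth.

**Corollary 6** (Necessity of homotheticity). *Suppose that every $(t,w)$ is interior, and that the agent is risk averse, in the sense that $u_{ww}<0$ everywhere or the matrix $F_{\Sigma\Sigma}$ is nowhere zero. Then either of the following implies that $\hat F$ has the homothetic form* (6) *for all $t$ and $w$.*

(a) *For some $n$, every market has an $n$-dimensional reduction.*

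(b) *$F$ is real-analytic in $c$ and, for some $\delta>0$, every market with $|r-r^0|\le\delta$ has a reduction of some finite dimension.*

**Proof.** Under (7), the values at any $n+1$ wealth levels lie in a locally Lipschitz image of an open subset of $\mathbb R^n$. Such an image is null in $\mathbb R^{n+1}$. By Theorem 5, $(t,\chi(t,\cdot))$ is therefore homogeneous or affine for every $t>0$ and every $I$.

By (4), $\hat F_{\Sigma\Sigma}=\chi_wF_{\Sigma\Sigma}+(\chi_{ww}/\chi_w)\,\mathrm{Id}$. By concavity and Lemma 3, both terms are negative semidefinite and at least one is nonzero. This excludes the affine case. Finally, let $I$ exhaust $(0,\infty)$, and use continuity at $t=0$. □

### 3.2. Examples

The examples take $t_*=T$, where interiority is automatic and $r^0$ is arbitrary.

**Example 7** (Time-additive utility). Let $F=v(c)-\beta U$, and suppose $u$ is not affine. Writing $v^*(\lambda)=\max_c(v(c)-\lambda c)$, we have

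$$\hat H^{T,u}=\frac{v^*(ku_w)-v^*(u_w)}{u_w}+\frac{u_{ww}}{2u_w}|\Sigma|^2.$$

Homogeneity on all intervals forces $u_w\propto w^{-\gamma}$ for some $\gamma>0$. Differentiating at $k=1$ then gives $v_c\propto c^{-\gamma}$.

Theorem 5 therefore applies unless $u$ and $v$ have the same constant relative risk aversion. It covers two different powers, as well as power felicity with a shifted power bequest, as in De Nardi (2004). In these two cases, some market whose short rate stays between 2% and 2.01% has no finite-dimensional reduction.

**Example 8** (Source-dependent risk aversion). Let $\mathbb U=(0,\infty)$, $u(w)=w$, and

$$F=Ug(c/U)-\sum_{i=1}^d\frac{\gamma_i(U)}{2U}\,\Sigma_i^2.$$

Condition 1 holds if $g$ and the $\gamma_i$ are smooth, $g_{cc}<0$, $g_c$ has range $(0,\infty)$, and each $U/\gamma_i(U)$ is positive and concave. Constant $\gamma_i$ give a quasi-quadratic utility of Schroder and Skiadas (2003). If even one $\gamma_i$ is nonconstant on $I$, then $(T,u)$ is neither homogeneous nor affine. The dimension needed for the value function then jumps from one to infinity, although preferences over deterministic plans are unchanged.

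**Example 9** (The affine exception). Let $F=2\sqrt{cU}$ and $u(w)=1+w$, a risk-neutral specification in the spirit of Farmer (1990). Then $\hat H^{T,u}=(1+w)(1/k-1)$, which is affine but not homogeneous. Define

$$b_t=E_t\Big[\int_t^Te^{\int_t^sr}\,ds+e^{\int_t^Tr}\Big],\qquad a_t=E_t\exp\Big(\int_t^T\frac{ds}{b_s}\Big).$$

These solve two BSDEs with drifts $-(rb+1)$ and $-a/b$, and both are bounded above and away from zero. Substitution shows that

$$U=a+bW,\qquad\lambda=b,\qquad c=(a+bW)/b^2$$

satisfy (1)–(3). Wealth stays bounded away from zero when $w$ exceeds a threshold depending only on $T$ and a bound on $|r|$. The proof of Lemma 2 applies, since it needs no bound on $(\Sigma,\Lambda)$ when $F$ is independent of $\Sigma$. For $I$ above the threshold, two variables suffice. The affine exception therefore cannot be removed from Theorem 5(b).

**Remark 10** (Risky assets). Suppose $d\ge2$ and $F=F(t,c,U,0)-\frac12a(t,U)|\Sigma|^2$, as in Duffie and Epstein (1992). Apply Theorem 5 using only the last component of $B$. Then add assets with zero expected excess returns, driven by the other components, under any constraint set containing zero. The same plans remain optimal (Appendix A.1). For these utilities, the lower bound on value functions thus holds with unrestricted trading in $d-1$ assets.

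**Remark 11** (Complete markets). Non-marketed risk is essential. Take $F=v(c)$ and $u=v$, with inverse marginal utility $\lambda^{-2}+\lambda^{-3}$. In a complete market with bounded short rate and price of risk, the method of Cox and Huang (1989) expresses optimal wealth as $Y^1_t\lambda_t^{-2}+Y^2_t\lambda_t^{-3}$, where $Y^1$ and $Y^2$ depend only on state prices. Two variables then determine the consumption rule.

## 4. Attainable value functions

This section builds smooth families of value functions by adding short periods to the beginning of a market. From here on, $\delta=\infty$ when proving Theorem 5(a). When proving Theorem 5(b), $\delta<\infty$ and $F$ is analytic in $c$, so that $H$ is analytic in $\lambda$.

### 4.1. Families and extensions

**Definition 12.** A *family with date $t\in(0,T]$* is a smooth function $J:O\times\Theta\to\mathbb U$ with $J_w>0$, where $O\supset I$ is an open interval and $\Theta\subset\mathbb R^N$ is open, that is attainable in the following sense.

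To each $\mathscr F_t$-measurable $\theta$ valued in a compact subset of $\Theta$ there corresponds a bounded short rate $r^\theta$ on $[t,T]$, with $|r^\theta-r^0|\le\delta$. In that market, each $\mathscr F_t$-measurable $w$ valued in a compact subset of $O$ has a bounded solution with

$$U_t=J(w,\theta),\qquad\lambda_t=J_w(w,\theta).$$

By Lemma 3, $\chi(t_*,\cdot)$ is a family with $N=0$. Smooth substitutions for $\theta$, including freezing coordinates, turn families into families. We write $\partial_i=\partial/\partial\theta_i$, and $D$ for the gradient in $\theta$.

**Lemma 13** (Extension). *Let $J$ be a family with date $t$, and let $\theta^0\in\Theta$. Choose $\bar r\in\mathbb R$ with $2|\bar r|\le\delta$, a matrix $z\in\mathbb R^{N\times d}$, and a smooth function $A$ compactly supported in $(0,1)$, with $A=0$ if $\delta<\infty$.*

*There are an open interval $O_1\supset I$ and a ball $\Theta_1$ about $\theta^0$ such that, for all small $\varepsilon>0$, there is a family $J^\varepsilon(w,\theta,\zeta)$ on $O_1\times\Theta_1\times(-2,2)$ with date $t-\varepsilon$ and*

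$$J^\varepsilon=J+\varepsilon\Psi+O(\varepsilon^2)\tag{8}$$

*in every $C^m$ norm, where*

$$\Psi=(r^0+\zeta\bar r)wJ_w+\int_0^1H\big(t,e^{\zeta A(s)}J_w,J,\zeta z'DJ\big)\,ds+\frac{\zeta^2}{2}\operatorname{tr}(z'D^2J\,z).$$

*If $\bar r$, $z$ and $A$ vanish, the parameter $\zeta$ can be omitted. The short rate is then $r^0$ before $t$ and $r^\theta$ afterwards, and initial consumption is $-H_\lambda(t-\varepsilon,J^\varepsilon_w,J^\varepsilon,0)$.*

We call this last kind of extension a *pause*. In a general extension, $z$ introduces news about the subsequent market, and $A$ temporarily changes the price of consumption.

### 4.2. Maximal families

At a parameter $\theta$, a family has position $(t,J(\cdot,\theta)|_I)$ and *tangent space*

$$\mathscr T=\operatorname{span}\{\partial_iJ(\cdot,\theta)|_I:i\le N\}.$$

Its *rank* is $\dim\mathscr T$. Theorem 5 rests on the following result.

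**Proposition 14.** *Let $\mathscr N$ be an open set of positions that contains a position of some family. If the ranks of all families at positions in $\mathscr N$ are bounded, then $\mathscr N$ contains a homogeneous or affine position.*

The proof occupies the rest of this section and Sections 5.1–5.3. Let $n$ be the largest rank occurring in $\mathscr N$. Call a family *maximal* if it has $n$ parameters and, at every parameter value, has rank $n$ and position in $\mathscr N$. One exists, by freezing coordinates and shrinking $\Theta$.

Let $J^\varepsilon$ extend a maximal family $J$, and fix $(\theta,\zeta)$. For small $\varepsilon$, its position lies in $\mathscr N$ and the functions $\partial_1J^\varepsilon,\dots,\partial_nJ^\varepsilon$ are independent on $I$. By the choice of $n$, they span its whole tangent space $\mathscr T^\varepsilon$. Since they converge to a basis of $\mathscr T$,

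$$f^\varepsilon\in\mathscr T^\varepsilon\ \text{ and }\ f^\varepsilon\to f\text{ uniformly on }I\quad\Longrightarrow\quad f\in\mathscr T.\tag{9}$$

Short pauses of a maximal family are likewise maximal, on a fixed small ball about any given parameter.

In what follows, functions of $w$ are restricted to $I$, and the date is suppressed in $H$.

**Lemma 15** (Tangency). *At every parameter of a maximal family, $wJ_w\in\mathscr T$. Moreover, for all $k>0$ and $z\in\mathbb R^{n\times d}$,*

$$H(kJ_w,J,z'DJ)+\tfrac12\operatorname{tr}(z'D^2J\,z)-H(J_w,J,0)\in\mathscr T.\tag{10}$$

**Proof.** Applying (9) to $\varepsilon^{-1}\partial_\zeta J^\varepsilon$ gives $\partial_\zeta\Psi\in\mathscr T$. Hence $\Psi|_{\zeta=1}-\Psi|_{\zeta=0}\in\mathscr T$.

Taking $\bar r\ne0$, $z=0$ and $A=0$ yields $wJ_w\in\mathscr T$, so $n\ge1$. Taking $\bar r=0$ and $A=0$ yields (10) for $k=1$. If $\delta=\infty$, letting $A$ converge boundedly to $\log k$ on $(0,1)$ yields (10) for every $k$.

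Suppose now that $\delta<\infty$, and define

$$f_k=H(kJ_w,J,z'DJ)+\tfrac12\operatorname{tr}(z'D^2J\,z)-H(kJ_w,J,0),\qquad g_k=J_wH_\lambda(kJ_w,J,0).$$

We know that $f_1\in\mathscr T$, and we next show that $g_1\in\mathscr T$. There is a smooth vector field $X(\theta)$ with $wJ_w=X'DJ$. The operator $\mathscr D=w\partial_w-X'D$ annihilates $J$ and commutes with $w\partial_w$. Hence $\mathscr D(wJ_w)=0$ and $\mathscr DJ_w=-J_w$. A short pause is maximal, so $\mathscr DJ^\varepsilon\in\mathscr T^\varepsilon$. By (8), $\varepsilon^{-1}\mathscr DJ^\varepsilon\to-g_1$, and (9) applies.

Let $\vartheta_a$ be the local flow of $X$. For $k$ near one, $J(w,\vartheta_{\log k}(\theta))$ is again a maximal family. Since $\mathscr DJ=0$, it equals $J(kw,\theta)$ whenever $w,kw\in I$. The two relations just proved, applied to this family, show that $f_k$ and $g_k$ agree on $I\cap kI$ with elements of $\mathscr T$.

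Evaluate $\partial_1J,\dots,\partial_nJ,f_k$ at any $n+1$ interior points of $I$. The resulting determinant vanishes for $k$ near one, and hence for all $k>0$ by analyticity. Fix $n$ of the points so that the evaluations of the basis are independent, and let the last point vary. This gives $f_k\in\mathscr T$. In the same way $g_k\in\mathscr T$. The expression in (10) is $f_k+\int_1^kg_s\,ds$. □

## 5. Consequences of finite rank

We now determine the positions of maximal families, and then prove Theorem 5.

### 5.1. Rank one

If $n=1$, Lemma 15 allows a change of parameter after which $\partial_1J=wJ_w$. Then $\partial_1^2J=wJ_w+w^2J_{ww}$. With $z'=\sigma$, relation (10) says that

$$H(kJ_w,J,wJ_w\sigma)-H(J_w,J,0)+\tfrac12w^2J_{ww}|\sigma|^2$$

is a constant multiple of $wJ_w$. By (5), the position is homogeneous.

### 5.2. Higher rank implies flatness

Suppose for the rest of the proof of Proposition 14 that $n\ge2$.

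**Lemma 16.** *Let $f\in C(I)$. If $f\mathscr T\subset\mathscr T$, then $f$ is constant. If $f\tau\tilde\tau\in\mathscr T$ for all $\tau,\tilde\tau\in\mathscr T$, then $f=0$.*

**Proof.** In the first case, multiplication by $f$ is an endomorphism of $\mathscr T$. Hence $P(f)\,wJ_w=0$ for some nonzero polynomial $P$. Since $wJ_w>0$, the continuous function $f$ takes finitely many values, and is constant.

In the second case, $f\tau$ is therefore constant for every $\tau\in\mathscr T$. If the constant $f\,wJ_w$ were nonzero, every $\tau$ would be proportional to $wJ_w$, contradicting $n\ge2$. □

Let $a(t,U)=-H_{\Sigma_1\Sigma_1}(t,1,U,0)$, and fix a smooth function $\phi(t,U)$ with $\phi_U>0$ and $\phi_{UU}=-a\phi_U$. This is the normalization used by Duffie and Epstein (1992). For a family with date $t$, put

$$V=\phi(t,J),\qquad\mathscr V=\operatorname{span}\{\partial_iV\}=\phi_U(t,J)\,\mathscr T.$$

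**Lemma 17.** *At every parameter of a maximal family, $\partial_i\partial_jV\in\mathscr V$ for all $i,j$. Moreover, there is $q\in\mathbb R^d$ such that*

$$H(\lambda,U,\Sigma)=H(\lambda,U,0)-q'\Sigma-\tfrac12a(t,U)|\Sigma|^2\tag{11}$$

*for all $\lambda>0$, $U\in J(I,\theta)$ and $\Sigma\in\mathbb R^d$.*

**Proof.** Differentiating (10) with respect to $z_{il}$ and $z_{jm}$ gives

$$H_{\Sigma_l\Sigma_m}(kJ_w,J,z'DJ)\,\partial_iJ\,\partial_jJ+1_{\{l=m\}}\,\partial_i\partial_jJ\in\mathscr T.\tag{12}$$

By Lemma 16, the off-diagonal entries of this Hessian vanish. Subtracting two diagonal instances of (12) and using Lemma 16 again shows that the diagonal entries do not depend on $l$, $k$ or $z$.

At each $w$ we have $DJ\ne0$, because $wJ_w\in\mathscr T$. Hence $(kJ_w,z'DJ)$ ranges over all of $(0,\infty)\times\mathbb R^d$, and $H_{\Sigma\Sigma}=-a(t,U)\,\mathrm{Id}$ for $U\in J(I,\theta)$. Relation (12) now gives

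$$\partial_i\partial_jV=\phi_U\,(\partial_i\partial_jJ-a\,\partial_iJ\,\partial_jJ)\in\mathscr V.$$

Let $b(\lambda,U)=H_\Sigma(\lambda,U,0)$. Then $H_\lambda(\lambda,U,\Sigma)=H_\lambda(\lambda,U,0)+b_\lambda'\Sigma$. This is negative for every $\Sigma$, so $b_\lambda=0$. Differentiating (10) once at $z=0$ shows that each component of $b(J)$ multiplies $\mathscr T$ into itself. By Lemma 16 it is constant, which proves (11). □

The first conclusion says that the family is flat. To see this, take $\Theta$ to be a ball, and let $\ell$ be a continuous linear functional on $C(I)$ that annihilates $\mathscr V$ at the center. Along each ray, the vector $(\ell(\partial_iV))_i$ solves a homogeneous linear ODE, so it stays zero. Thus $\mathscr V$ does not depend on $\theta$. After a local change of parameters,

$$V=V^0+\sum_{i=1}^n\theta_i\tau_i,$$

where $\tau_1,\dots,\tau_n$ is a basis of $\mathscr V$.

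Since $wV_w\in\mathscr V$ for every $\theta$, the operator $w\partial_w$ preserves $\mathscr V$. By the Cayley–Hamilton theorem and a dimension count, $\mathscr V$ is the kernel of a monic polynomial of degree $n$ in $w\partial_w$. An element of $\mathscr V$ is therefore determined by its derivatives of orders $0,\dots,n-1$ at any one point, and these can be prescribed freely.

We next bring in consumption. Define $h$ by

$$h(\lambda,\phi(t,U))=\phi_U\,H(\lambda/\phi_U,U,0)-\partial_t\phi.$$

Then $h_\lambda<0<h_{\lambda\lambda}$, so $h_{\lambda\lambda}(\cdot,v)$ is positive and integrable at infinity. In particular,

$$h_{\lambda\lambda}(\cdot,v)\text{ is not an affine function on }(0,\infty),\text{ for any }v.\tag{13}$$

Relation (10) with $z=0$ becomes

$$h(kV_w,V)-h(V_w,V)\in\mathscr V.\tag{14}$$

For a pause, $V^\varepsilon=\phi(t-\varepsilon,J^\varepsilon)$ satisfies

$$V^\varepsilon=V+\varepsilon\big(r^0wV_w+h(V_w,V)\big)+O(\varepsilon^2).\tag{15}$$

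Lemma 17 applies to the pause, so $\partial_i\partial_jV^\varepsilon$ lies in the span of the $\partial_lV^\varepsilon$. Divide by $\varepsilon$ and pass to the limit as in (9), recalling that $V$ is affine in $\theta$. Together with (14), this gives

$$\partial_i\partial_j\,[h(kV_w,V)]\in\mathscr V\qquad\text{for all }k>0\text{ and }\theta\in\Theta.\tag{16}$$

### 5.3. Classification of flat families

**Lemma 18.** *We have $n=2$, and $wV_{ww}/V_w$ is a constant $\alpha$, independent of $(w,\theta)$.*

**Proof.** Suppose $n\ge3$. Fix an interior point $w_0$ of $I$, and choose $\tau\in\mathscr V$ with $\tau=(w-w_0)^{n-1}+O(|w-w_0|^n)$. By (16), the third derivative of $h(kV_w,V)$ in the parameter direction $\tau$ belongs to $\mathscr V$. It equals

$$k^3h_{\lambda\lambda\lambda}(kV_w,V)\,\tau_w^3+O(|w-w_0|^{3n-5}).$$

This vanishes to order at least $3n-6\ge n$ at $w_0$, so it is identically zero. Dividing by $(w-w_0)^{3n-6}$ and letting $w\to w_0$ gives $h_{\lambda\lambda\lambda}(kV_w(w_0),V(w_0))=0$ for every $k>0$. This contradicts (13).

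Thus $n=2$, and $\mathscr V$ is the kernel of

$$L=\partial_w^2-\frac{\alpha}{w}\,\partial_w+\frac{\beta}{w^2}$$

for some constants $\alpha,\beta$. The operator $w^2L$ commutes with $w\partial_w$, and it annihilates $wV_w$ and each $\partial_iV$. Hence $w^2LV$ is a constant $\kappa$, and

$$V_{ww}=\frac{\alpha V_w}{w}+\frac{e(V)}{w^2},\qquad e(v)=\kappa-\beta v.$$

Put $(\lambda,v,y)=(kV_w,V,k/w)$. On functions of these variables, $k\,\partial_w$ acts as

$$\mathscr A=\lambda\,\partial_v+\big(\alpha\lambda y+e(v)y^2\big)\partial_\lambda-y^2\partial_y.$$

Therefore

$$k^2L[h(kV_w,V)]=P(\lambda,v,y),\qquad P=(\mathscr A^2-\alpha y\mathscr A+\beta y^2)h.\tag{17}$$

The function $P$ is a polynomial in $y$, and its $y^4$ coefficient is $e(v)^2h_{\lambda\lambda}$.

Let $\mathscr O$ be the set of triples $(\lambda,v,y)$ obtained as $w$, $\theta$ and $k$ vary. For fixed $(w,k)$, the map $\theta\mapsto(\lambda,v)$ is affine and invertible. It follows that $\mathscr O$ is open. It also follows, by (16), that the Hessian of $P$ in $(\lambda,v)$ vanishes on $\mathscr O$.

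For every $\lambda>0$ and every value $v$ of $V$, the set of $y$ with $(\lambda,v,y)\in\mathscr O$ is nonempty and open. Each coefficient of $P$ therefore has zero Hessian at $(\lambda,v)$. In particular, $e(v)^2h_{\lambda\lambda}(\cdot,v)$ is affine on $(0,\infty)$. By (13), $e$ vanishes on an interval, so $\beta=\kappa=0$. □

**Proof of Proposition 14.** Only the case $n=2$ remains. With $\beta=\kappa=0$, expanding (17) gives

$$P=\lambda^2h_{vv}+2\alpha\lambda^2h_{\lambda v}\,y+\alpha\lambda(\alpha\lambda h_{\lambda\lambda}-h_\lambda)\,y^2.\tag{18}$$

Lemma 18 also applies to short pauses. After shrinking $\Theta$, the ratio $wV^\varepsilon_{ww}/V^\varepsilon_w$ is thus a constant $\alpha_\varepsilon$. By (15) and $L(wV_w)=0$,

$$\alpha_\varepsilon=\alpha+\varepsilon\,\frac{w\,L[h(V_w,V)]}{V_w}+O(\varepsilon^2).$$

The coefficient of $\varepsilon$ must be a constant, say $\dot\alpha$. By (14) and (17), $P=\dot\alpha\lambda y$ on $\mathscr O$. Comparison with (18) gives, for all $\lambda>0$ and all values $v$ of $V$,

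$$2\alpha\lambda h_{\lambda v}=\dot\alpha,\qquad\alpha(\alpha\lambda h_{\lambda\lambda}-h_\lambda)=0.\tag{19}$$

Also, by (5) and (11),

$$\hat H^{t,J}(k,w,\Sigma)=\frac{h(kV_w,V)-h(V_w,V)}{V_w}-q'\Sigma+\frac{\alpha}{2w}|\Sigma|^2.\tag{20}$$

If $\alpha=0$, then $V_w$ is constant in $w$ and $\mathscr V=\operatorname{span}\{1,w\}$. By (14) and (20), the position is affine.

Suppose $\alpha\ne0$. If $\alpha=-1$ and $\dot\alpha\ne0$, replace the family by a short pause, for which $\alpha_\varepsilon\notin\{0,-1\}$. We may thus assume that $\alpha\ne-1$ or $\dot\alpha=0$.

The second equation in (19) gives $h_\lambda=-m(v)\lambda^{1/\alpha}$ for some function $m$. The first then reads $-2\alpha m_v\lambda^{1+1/\alpha}=\dot\alpha$, which forces $m_v=0$. Since $V_w\propto w^\alpha$, the first term of (20) is

$$\int_1^kh_\lambda(sV_w,V)\,ds=-m\,V_w^{1/\alpha}\int_1^ks^{1/\alpha}\,ds,$$

which is proportional to $w$. The position is homogeneous. □

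### 5.4. Proof of Theorem 5

Choose a neighborhood $\mathscr N$ of $(t_*,\chi(t_*,\cdot))$ in which all dates exceed $t_*/2$ and no position is homogeneous or affine. By Proposition 14, ranks in $\mathscr N$ are unbounded. Given $n$, take a family $J$ with date $t>t_*/2$ and rank at least $n+1$ at some $\theta^0$.

Let $C=-H_\lambda(t,J_w,J,0)$. Then

$$\partial_iC=-H_{\lambda\lambda}\,(\partial_iJ)_w-H_{\lambda U}\,\partial_iJ.$$

Since $H_{\lambda\lambda}>0$, this first-order differential operator has a one-dimensional kernel. The functions $\partial_iC(\cdot,\theta^0)$ therefore span a space of dimension at least $n$. Hence there are points $w_j,\tilde w_j\in I$ such that

$$\theta\mapsto(J(w_j,\theta))_{j\le n}\qquad\text{and}\qquad\theta\mapsto(C(\tilde w_j,\theta))_{j\le n}$$

have surjective derivatives at $\theta^0$. By Lemma 13, the corresponding maps for all pauses of length $\varepsilon<\varepsilon_0$ are submersions on one small ball about $\theta^0$. We take $\varepsilon_0<t-t_*/2$ and $\Delta_n=(t-\varepsilon_0,t)$.

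Let $\theta$ be uniformly distributed on that ball and determined by the increments of $B$ over $[t_*/4,t_*/2]$. Let $r^{(n)}$ equal $r^0$ before $t$ and $r^\theta$ afterwards. At time $t-\varepsilon$, the value function and consumption rule in this market are those of the pause. A submersion carries an absolutely continuous law to an absolutely continuous law, which proves (a).

For (b), the same construction has $|r^{(n)}-r^0|\le\delta$ for every $n$. Partition the sample space into events $\Gamma_n\in\mathscr F_{t_*/4}$ of positive probability, and let $r=\sum_n1_{\Gamma_n}r^{(n)}$. This process is adapted, because every $r^{(n)}$ equals $r^0$ until $t_*/2$. On $\Gamma_n$, the problems starting in $\Delta_n$ are those of $r^{(n)}$. The corresponding $\theta$ is independent of $\Gamma_n$, so the densities are unchanged by conditioning. □

## Appendix A. Proofs

### A.1. Proof of Lemma 2

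Let $(\tilde c,\tilde W,\tilde U,\tilde\Sigma)$ be any feasible choice, and evaluate derivatives of $F$ along the bounded solution. Put

$$x=\tilde W-W,\qquad R=\tilde U-U-\lambda x,\qquad Z=\tilde\Sigma-\Sigma-\Lambda x.$$

By concavity,

$$\pi=F(c,U,\Sigma)+\lambda(\tilde c-c)+F_U(\tilde U-U)+F_\Sigma'(\tilde\Sigma-\Sigma)-F(\tilde c,\tilde U,\tilde\Sigma)\ge0,$$

and $R_T\le0$. Equations (1)–(3) give

$$dR=(\pi-F_UR-F_\Sigma'Z)\,ds+Z'\,dB.$$

Let $d\mathscr E=\mathscr E(F_U\,ds+F_\Sigma'\,dB)$, with $\mathscr E_t=1$. Then $\mathscr ER$ has drift $\mathscr E\pi\ge0$. The process $\tilde W$ is bounded and $\sup\mathscr E$ has all moments, so $\sup|\mathscr ER|$ is integrable. Thus $\mathscr ER$ is a submartingale with nonpositive terminal value, and $\tilde U_t-U_t=R_t\le0$.

If $R_t=0$ almost surely, this nonpositive submartingale vanishes identically. Hence $R=0$, and $Z=0$ and $\pi=0$ almost everywhere. The equality $\pi=0$ means that $F$ has the same tangent plane at both points, so

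$$\tilde c=-H_\lambda(s,\lambda,U+\lambda x,\Sigma+\Lambda x).$$

Along each path, $\dot x=rx-(\tilde c-c)$ is then an ODE in $x$ that is Lipschitz near zero and has zero as a solution. Since $x_t=0$, we get $x=0$ and $\tilde c=c$.

In Remark 10, $\Lambda$ and $F_\Sigma$ point along the last coordinate. Trading therefore adds only a local martingale to $\mathscr ER$. Because $\tilde W>0$, the process $\mathscr ER$ is still bounded above by an integrable variable. Fatou's lemma again gives $R_t\le0$. □

### A.2. Proof of Lemma 3

A deterministic solution solves a smooth ODE for $(W,U,\lambda)$ with terminal value $(\xi,u(\xi),u_w(\xi))$. Let a bar denote differentiation with respect to $\xi$. From (1)–(3),

$$\frac{d}{ds}(\bar U-\lambda\bar W)=-F_U(\bar U-\lambda\bar W).$$

The terminal value is zero, so $\bar U=\lambda\bar W$. Let $\mathscr E_s=\exp\int_t^sF_U$, and let $M$ be the Hessian of $F$ in $(c,U)$. Using $\bar U=\lambda\bar W$, we obtain

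$$\frac{d}{ds}(\mathscr E\bar\lambda\bar W)=-\mathscr E\,(\bar c,\bar U)M(\bar c,\bar U)'\ge0,\qquad\bar\lambda_T\bar W_T=u_{ww}(\xi)\le0.\tag{A.1}$$

Suppose $t<T$ and $\bar W_t=0$. By (A.1), the quadratic form vanishes on $[t,T]$. Since $M$ is semidefinite, $M(\bar c,\bar U)'=0$, and its first component is $\bar\lambda$. Thus $(\bar W,\bar U,\bar\lambda)$ vanishes at $t$. It solves a linear ODE, so it vanishes identically, contradicting $\bar W_T=1$.

The map $(t,\xi)\mapsto(t,W_t)$ is therefore a local diffeomorphism. This gives openness and smooth dependence, and the local solutions agree by Lemma 2. We have $\chi_w=\bar U_t/\bar W_t=\lambda_t$ and $\chi_{ww}=\bar\lambda_t/\bar W_t$, whose sign follows from (A.1). Differentiating $U_s=\chi(s,W_s)$ in $s$ gives the PDE. □

### A.3. Proof of Lemma 13

We use a short-time existence result, proved by the standard vanishing-viscosity method.

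**Lemma A.1.** *Let $y$ range over a flat torus, and let $\Delta_b$ be the Laplacian in some of its coordinates. Suppose $v^0(y)$ and $Q(\tau,y,v,p)$ are smooth, and that $Q$ and each of its derivatives in $(y,v,p)$ are bounded on a fixed time interval starting at zero. Then*

$$\partial_\tau v=\tfrac12\Delta_bv+Q(\tau,y,v,\nabla v),\qquad v(0)=v^0,$$

*has a smooth solution on some interval $[0,\tau_0]$. In every spatial $C^m$ norm,*

$$v(\tau)=v^0+\int_0^\tau\big(\tfrac12\Delta_bv^0+Q(s,y,v^0,\nabla v^0)\big)\,ds+O(\tau^2).$$

*The time $\tau_0>0$ and the error constants depend on $Q$ only through the stated bounds.*

**Proof.** Add $\nu\Delta_yv$ to the right side, with $0<\nu\le1$. The resulting uniformly parabolic semilinear equation has a global smooth solution, by the usual heat-kernel iteration for a globally Lipschitz nonlinearity. Let $M_m(\tau)$ be its $C^m$ norm. Each spatial derivative satisfies

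$$\partial_\tau\partial^\alpha v=(\tfrac12\Delta_b+\nu\Delta_y)\partial^\alpha v+Q_p'\,\nabla\partial^\alpha v+R_\alpha.$$

For $|\alpha|\le2$, the chain rule gives $|R_\alpha|\le C(1+M_2)^2$. For $|\alpha|=m\ge3$, the remainder involves derivatives of order at most $m$, and is affine in those of order $m$. Hence $|R_\alpha|\le C_m(1+M_m)$, where $C_m$ depends on a bound for $M_{m-1}$.

The maximum principle yields

$$M_2(\tau)\le M_2(0)+C\int_0^\tau(1+M_2)^2\,ds.$$

So $M_2$ is bounded on an interval $[0,\tau_0]$, uniformly in $\nu$. The maximum principle and Gronwall's inequality then bound each $M_m$ on the same interval, by induction. The equation bounds $\partial_\tau v$ in each $C^m$ norm. By the Arzelà–Ascoli theorem, a subsequence converges as $\nu\to0$ to a smooth solution with the same bounds. In particular $v(\tau)-v^0=O(\tau)$ in every $C^m$ norm, and substitution into the equation gives the expansion. □

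*Construction.* Choose open intervals with $I\subset O_1\Subset O_2\Subset O$. Choose $\varrho>0$ such that the closed ball of radius $3\varrho$ about $\theta^0$ lies in $\Theta$, and let $\Theta_1$ have radius $\varrho$. For $b\in\mathbb R^d$, let $S(b)=(\eta\sin(b_i/\eta))_{i\le d}$, with $\eta>0$ so small that $3|zS|\le\varrho$. Put

$$\hat r=r^0+\zeta\bar r,\qquad p(s)=\exp\big(\zeta A((t-s)/\varepsilon)\big).$$

On $[t-\varepsilon,t]$, consider the following equation for $v(s,x,\theta,\zeta,b)$:

$$\begin{aligned}&\partial_sv+\tfrac12\Delta_bv+\hat r\,xv_x+H(s,pv_x,v,\nabla_bv)=0,\\&v(t,\cdot)=J(x,\theta+\zeta zS(b)).\end{aligned}\tag{A.2}$$

The data are periodic in $b$. Let $\Omega$ be the closure of $O_2\times\Theta_1\times(-2,2)$. Multiply the terminal data by a compactly supported cutoff in $(x,\theta,\zeta)$ that equals one near $\Omega$. Multiply the last two terms of the equation by a cutoff in the spatial variables, $v$ and $\nabla v$. We take this cutoff compactly supported in $\{v_x>0,\ v\in\mathbb U\}$, and equal to one near the values that these arguments take for the terminal data over $\Omega$.

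After periodic extension and time reversal, Lemma A.1 applies. Its bounds are uniform in $\varepsilon$, because they involve no time derivatives of $p$. For small $\varepsilon$, the cutoffs remain inactive over $\Omega$, so (A.2) holds there.

Define $J^\varepsilon(w,\theta,\zeta)=v(t-\varepsilon,w,\theta,\zeta,0)$. At $b=0$, the terminal data have $b$-gradient $\zeta z'DJ$ and $b$-Laplacian $\zeta^2\operatorname{tr}(z'D^2J\,z)$. The expansion in Lemma A.1 therefore gives (8).

*Attainability.* Let $(w,\theta,\zeta)$ be $\mathscr F_{t-\varepsilon}$-measurable, and put $b_s=B_s-B_{t-\varepsilon}$. Use the short rate $\hat r-\dot p/p$ on $[t-\varepsilon,t)$. From $t$ on, use the short rate that the original family assigns to $\theta+\zeta zS(b_t)$. This market is bounded, does not depend on $w$, and satisfies $|r-r^0|\le\delta$.

Evaluating $v$ at $(s,X_s,\theta,\zeta,b_s)$, solve the pathwise ODE

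$$\dot X=\hat rX-pc,\qquad c=-H_\lambda(s,pv_x,v,\nabla_bv),\qquad X_{t-\varepsilon}=w.$$

Its speed is bounded independently of $\varepsilon$, so $X$ stays in $O_2$ for small $\varepsilon$. Set

$$W=X/p,\qquad U=v,\qquad\Sigma=\nabla_bv,\qquad\lambda=pv_x,\qquad\Lambda=p\nabla_bv_x.$$

The wealth dynamics (1) are immediate. Itô's lemma and (A.2) give $U$ the drift $-(H+\lambda c)=-F$, as in (2). Differentiating (A.2) in $x$ and applying Itô's lemma gives

$$dv_x=-\big((\hat r+F_U)v_x+F_\Sigma'\nabla_bv_x\big)\,ds+(\nabla_bv_x)'\,dB.$$

Multiplying by $p$ yields the dynamics in (3).

Finally, $p=1$ at both ends of the period. At $t$, the values of $(U,\lambda)$ match those of the original family at wealth $W_t$, so the two solutions join into a bounded solution on $[t-\varepsilon,T]$. At $t-\varepsilon$, we have $U=J^\varepsilon$ and $\lambda=J^\varepsilon_w$. For a pause, the variables $b$ and $\zeta$ are omitted throughout, and $\Sigma=0$ on $[t-\varepsilon,t)$. □
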